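\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PhiCut}{\Phi^{\mathrm{cut}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cOIplus}{\mathcal{O}_{\mathcal{I}}^+}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multiway Spectral Graph Partitioning: A Two-Sided Cheeger Inequality Governed by Local Eigenvalue Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

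\begin{abstract}
Eld\'en's cut function for the partitioning of a graph into $k$ parts is compared with the Euclidean norm $L_k$ of the $k$ smallest eigenvalues of the normalized Laplacian. It is proved that every connected graph satisfies $L_k\le\PhiCut_\cG\le C\log(2+m_k)L_k$. Here $m_k$ counts the eigenvalues within a fixed ratio of the $k$'th one, either before it or after it, whichever count is smaller. The loss has no other dependence on $k$, and its order is optimal. Neither a spectral gap nor closeness of the eigenvectors to indicator form is assumed. A single partitioning satisfies the inequality in all unitarily invariant norms, and it is optimal in each of them up to an absolute constant. As a consequence, the factor $\sqrt{\log k}$ in the sharp higher-order Cheeger inequality is improved to $\sqrt{\log(2+m_k)}$.
\end{abstract}

\noindent\textbf{Running title:} A Two-Sided Multiway Cheeger Inequality

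\section{Introduction}\label{sec:intro}

Suppose that the $n$ nodes of a connected, undirected graph $\cG$ are to be divided into $k$ groups with little interaction between them. Write $A$ for the normalized adjacency matrix, and $0=\mu_1<\mu_2\le\dots\le\mu_n$ for the eigenvalues of $I-A$. Eld\'en \cite{elden} represents a $k$-partitioning by a nonnegative matrix $\Phi\in\RR^{n\times k}$ with orthonormal columns and one nonzero element in each row. With $\|\cdot\|$ the Frobenius norm, he studies the quantities
\[
 \PhiCut=\|I-\Phi^TA\Phi\|,\qquad \PhiCut_\cG=\inf_\Phi\PhiCut,\qquad
 L_k=\Big(\sum_{j=1}^k\mu_j^2\Big)^{1/2}.
\]
The inequality $L_k\le\PhiCut_\cG$ is immediate. His main theorem \cite[Theorem 4.5]{elden} goes in the opposite direction. It starts from an approximation $X=\Phi SQ^T+\Delta$ of the matrix of the first $k$ eigenvectors, with $S$ diagonal and $Q$ orthogonal. If $\mu_k<\mu_{k+1}$ and $L_k<1$, it gives
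\begin{equation}\label{eq:elden}
 \frac{s_{\min}^4}{1+4\|\Delta^TAX\|}\,(\PhiCut)^2\le L_k+O(\|\Delta\|^2),
\end{equation}
where $s_{\min}$ is the least diagonal element of $S$. Thus the cut function is bounded by about $\sqrt{L_k}$, provided that the residual $\Delta$ is small.

We prove a converse that is linear in $L_k$ and needs none of these assumptions. For an absolute constant $0<\eps<1$, fixed in \eqref{eq:constants}, define the \emph{local multiplicity} $m_k=\min(m_k^-,m_k^+)$, where
\[
 m_k^-=\#\{j<k:\ \mu_j>\eps\mu_k\},\qquad
 m_k^+=\#\{j>k:\ \mu_j<\mu_k/\eps\}.
\]
Our main result, Theorem \ref{thm:main}, contains the inequality
\begin{equation}\label{eq:main}
 L_k\le\PhiCut_\cG\le C\log(2+m_k)\,L_k .
\end{equation}
Since $m_k\le k-2$, the loss is never more than $C\log k$. Since $m_k\le L_k^2/(\eps\mu_k)^2$, it is also $O(\log(1+L_k/\mu_k))$. It is bounded by a constant whenever the spectrum is sparse on at least one side of $\mu_k$. The function $\log(2+m_k)$ is of optimal order.

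The proof rests on three ideas. First, families of sets that are good at different scales can be merged without any accumulation of constants, because a certain Schur complement stays comparable to its block diagonal. Second, if an interval $(\eps t,t)$ contains few eigenvalues, then nearly all eigenvalues below it are accounted for by well connected clusters. We obtain this from the Borsuk--Ulam theorem. Third, $q$ missing parts can be supplied at the cost of a factor $\log(1+q)$, however many parts are already present.

Section \ref{sec:notation} collects notation and known tools. Section \ref{sec:simple} treats two elementary situations, namely $k=2$ and a small residual. The three steps above are carried out and combined in Section \ref{sec:multiway}. Examples showing sharpness follow in Section \ref{sec:examples}, and Section \ref{sec:conclusions} states what remains open.

Higher-order Cheeger inequalities are due to Lee, Oveis Gharan and Trevisan \cite{lot} and to Louis, Raghavendra, Tetali and Vempala \cite{lrtv}. Confirming a conjecture of Miclo \cite{miclo}, \cite[Theorem 1.5]{lot} gives $k$ disjointly supported functions with Rayleigh quotients $O(k^6)\mu_k$. The closest earlier result is Li's recent theorem \cite{li} that there are $k$ disjoint sets of conductance $O(\sqrt{\mu_k\log k})$. Li reports that Lau found it independently, after proving a polylogarithmic bound by repeatedly enlarging a family of sets \cite{lau}. With Lemma \ref{lem:transfer} below, Li's theorem yields Rayleigh quotients $O(\mu_k\log k)$, and we do not claim that bound as new. It concerns only the worst part, and gives $\PhiCut_\cG=O(\sqrt k\log k)L_k$. Inequality \eqref{eq:main} removes the factor $\sqrt k$ and replaces $k$ by $m_k$ in the logarithm. Corollary \ref{cor:conductance} makes the same replacement in Li's theorem itself. In \cite[Theorem 1.3]{lot} the logarithm is removed, with a larger eigenvalue index, under a gap of ratio $C\log^2k$. Partitionings that minimize Dirichlet eigenvalues are studied in \cite{owo,hkmp}. Our treatment of clusters borrows from \cite{ogt,li,szz}, as indicated in the text.

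\section{Notation and Preliminaries}\label{sec:notation}

The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural. The graph $\cG$ is connected and has node set $V$, and $2\le k\le n=|V|$. Its weight matrix $B=(b_{xy})$ is symmetric and nonnegative with zero diagonal. The degrees are $d_x=\sum_yb_{xy}$, and we put $D=\diag(d_x)$, $A=D^{-1/2}BD^{-1/2}$ and $\Vol(S)=\sum_{x\in S}d_x$. As in \cite{elden}, the set of matrices $\Phi$ described in the introduction is called $\cOIplus(n,k)$. We write
\[
 \Gamma(\Phi)=I-\Phi^TA\Phi,\qquad M_k=\diag(\mu_1,\dots,\mu_k).
\]

Vectors are regarded as functions on $V$. Products and the positive and negative parts $f_\pm$ are taken pointwise, $\one_S$ is the indicator of $S$, and $\one$ is a vector of ones. Put
\[
 \langle f,g\rangle_D=f^TDg,\qquad
 \cE(f)=f^T(D-B)f=\sum_{\{x,y\}}b_{xy}(f(x)-f(y))^2 .
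\]
The seminorm $\cE^{1/2}$ does not increase when $f$ is composed with a $1$-Lipschitz function. The $\mu_j$ are the eigenvalues of the pencil $(D-B,D)$. We fix a $D$-orthonormal eigenbasis of this pencil and let $\cX_j$ be the span of its first $j$ members. The Dirichlet eigenvalue of a set is
\[
 \theta(S)=\min\{\cE(f)/\|f\|_D^2:\ f\ne0,\ \supp f\subseteq S\},\qquad\theta(\emptyset)=\infty .
\]
The minimizer can be taken nonnegative. Following \cite{miclo}, define
\[
 \Lambda_j=\min\big\{\max_i\theta(S_i):\ S_1,\dots,S_j\text{ disjoint and nonempty}\big\}.
\]
Then $0=\Lambda_1<\Lambda_2\le\dots\le\Lambda_n$. We put $\Lambda_j=0$ for $j\le0$.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal elements. Its inverse is nonnegative, and its principal submatrices and Schur complements are again Stieltjes matrices \cite{bp}. An example is
\[
 K_\alpha=D-B+\alpha D,\qquad\alpha>0 .
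\]
This gives the \emph{maximum principle}: if $K_\alpha u\ge0$ on a set $\Omega$ and $u\ge0$ outside $\Omega$, then $u\ge0$. If $H$ is positive semidefinite with nonpositive off-diagonal elements, then
\begin{equation}\label{eq:diag}
 H\preceq2\diag(H),
\end{equation}
because $z^T(2\diag(H)-H)z\ge|z|^TH|z|\ge0$.

\begin{lemma}\label{lem:Phi}
For disjoint nonempty sets $U_1,\dots,U_k$ there is a $\Phi\in\cOIplus(n,k)$, whose parts induce connected subgraphs, such that $\Gamma(\Phi)_{ii}\le\theta(U_i)$ for all $i$. Moreover, $\Gamma(\Phi)\preceq2\diag(\theta(U_1),\dots,\theta(U_k))$.
\end{lemma}

\begin{proof}
Replace each $U_i$ by a connected component with the same value of $\theta$. Attach the unassigned nodes, one at a time, to a set to which they are adjacent. This gives connected parts $V_i$ with $\theta(V_i)\le\theta(U_i)$. Let column $i$ of $\Phi$ be the positive unit Perron vector of the block of $A$ on $V_i$. Then $\Gamma(\Phi)_{ii}=\theta(V_i)$, and \eqref{eq:diag} applies to $\Gamma(\Phi)$.
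\end{proof}

We will also use other symmetric nonnegative weights $W=(w_{xy})$ with the same row sums $d_x$, now allowing loops. For these, write $w(S,T)=\one_S^TW\one_T$, and define the conductance of a nonempty set by
\[
 h(S)=w(S,V\setminus S)/\Vol(S).
\]
Let $\cE_W(f)=f^T(D-W)f$, and let $\cE_W^S(f)=\sum_{\{x,y\}\subseteq S}w_{xy}(f(x)-f(y))^2$. The next lemma is the usual sweep argument, cf.\ \cite[Lemma 2.2]{lot}.

\begin{lemma}\label{lem:sweep}
If $f\ge0$ is nonzero and supported in $S$, then some nonempty $T\subseteq\supp f$ satisfies $w(T,S\setminus T)\le(2\cE_W^S(f)/\|f\|_D^2)^{1/2}\Vol(T)$.
\end{lemma}

\begin{proof}
For $T_s=\{f^2>s\}$ we have $\int_0^\infty\Vol(T_s)\,ds=\|f\|_D^2$. By the Cauchy--Schwarz inequality,
\[
 \int_0^\infty w(T_s,S\setminus T_s)\,ds=\sum_{\{x,y\}\subseteq S}w_{xy}|f(x)^2-f(y)^2|\le(2\cE_W^S(f))^{1/2}\|f\|_D.\qedhere
\]
\end{proof}

For $R\subseteq V$, let $\nu_1(R)\le\nu_2(R)\le\cdots$ be the eigenvalues of $\cE_W$, relative to $\|\cdot\|_D^2$, on the functions supported in $R$. Put $\nu_i(R)=\infty$ for $i>|R|$. The only multiway Cheeger inequality that we use is \cite[Theorem 1.2]{lot}, in the following form. The reduction is given in Appendix \ref{app:lot}.

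\begin{lemma}\label{lem:lot}
Let all $w_{xy}$ be positive. If $a\ge1$ and $|R|\ge2a+2$, then $R$ contains $a$ disjoint sets with $h\le C(\nu_{2a+2}(R)\log(a+1))^{1/2}$.
\end{lemma}

\section{Two Elementary Cases}\label{sec:simple}

For $k=2$ the classical nodal domain argument suffices. If $(D-B)f=\mu_2Df$ and $f\ne0$, then $f_+$ and $f_-$ are nonzero, and $\cE(f_\pm)\le\mu_2\|f_\pm\|_D^2$. Lemma \ref{lem:Phi} and $\|\Gamma\|\le\tr\Gamma$ give
\[
 L_2\le\PhiCut_\cG\le2L_2 .
\]
This suggests that the square in \eqref{eq:elden} is unnecessary. Indeed, for the very matrix $\Phi$ that occurs there, one has the following exact bound.

\begin{proposition}\label{prop:residual}
Let $X^TX=I$ and $(I-A)X=XM_k$. If $X=\Phi SQ^T+\Delta$ with $\Phi\in\cOIplus(n,k)$, then $\PhiCut\le L_k+2\|\Delta\|^2$.
\end{proposition}

\begin{proof}
With $Y=X^T\Phi$ and $Z=(I-XX^T)\Phi$ we have $\Gamma(\Phi)=Y^TM_kY+Z^T(I-A)Z$. The first term has norm at most $L_k$, since $Y$ is a contraction. The second has norm at most $2\|Z\|^2$, and
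$\|Z\|^2=k-\|Y\|^2=\|(I-\Phi\Phi^T)X\|^2\le\|\Delta\|^2$.
\end{proof}

Small eigenvalues do not force a small residual. To get a bound in terms of the eigenvalues alone, we construct $\Phi$ differently.

\section{Multiway Spectral Partitioning}\label{sec:multiway}

We first show that the numbers $\Lambda_1,\dots,\Lambda_k$ determine $\PhiCut_\cG$ up to an absolute constant. After that we compare them with the eigenvalues.

\subsection{One Partitioning for All Scales}\label{sec:merge}

Each $\Lambda_j$ has its own optimal family of sets, and these families may overlap arbitrarily. We merge them in order of increasing $j$, while maintaining a separation property.

For $U\subseteq V$ and $\alpha>0$, let $q_U^\alpha$ be the function that equals $1$ on $U$ and satisfies $K_\alpha q_U^\alpha=0$ outside $U$. By the maximum principle it takes values in $[0,1]$, increases with $U$, and decreases with $\alpha$. A sequence $U_1,\dots,U_r$ of disjoint nonempty sets is called \emph{$\alpha$-separated} if
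\[
 q^\alpha_{U_1\cup\dots\cup U_{i-1}}\le1/16\quad\text{on }U_i,\qquad i=1,\dots,r .
\]
The property survives when members are deleted or $\alpha$ is increased. It is one-sided, so a new member can be appended without changing the old ones.

\begin{lemma}\label{lem:shrink}
Let $\alpha>0$ and $\alpha\ge34^2\theta(S)$. Then $U=\{q^\alpha_{V\setminus S}\le1/16\}$ is a subset of $S$ with $\theta(U)\le\alpha$.
\end{lemma}

\begin{proof}
Put $q=q^\alpha_{V\setminus S}$, and let $f\ge0$ attain $\theta(S)$ with $\|f\|_D=1$. Expanding both sides verifies the standard ground state identity
\[
 (fq)^TK_\alpha(fq)=\sum_xf(x)^2q(x)(K_\alpha q)(x)+\sum_{\{x,y\}}b_{xy}q(x)q(y)(f(x)-f(y))^2 .
\]
The first sum vanishes, so $\cE(fq)+\alpha\|fq\|_D^2\le\theta(S)$. The function $g=(f-16fq)_+$ is supported in $U$, and $\cE(g)\le17^2\theta(S)$. Since $0\le f-g\le16fq$, we have $\|g\|_D\ge1-16/34>1/2$.
\end{proof}

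The next lemma says that any set can be made to avoid all but one member of a separated sequence, at a cost that does not depend on the length of the sequence.

\begin{lemma}\label{lem:avoid}
Let $U_1,\dots,U_r$ be $\alpha$-separated, $r\ge1$. For a nonempty set $S$, put $S^{(i)}=S\setminus\bigcup_{j\ne i}U_j$. Then $\min_i\theta(S^{(i)})\le15(\theta(S)+\alpha)$.
\end{lemma}

\begin{proof}
Put $U_i'=U_i\cap S$ and $U'=\bigcup_iU_i'$. We may assume $U'\ne\emptyset$, and we ignore empty blocks. For a vector $z$ on $U'$, let $\hat z$ be its extension that vanishes outside $S$ and satisfies $K_\alpha\hat z=0$ on $S\setminus U'$. Define $\Sigma z=(K_\alpha\hat z)|_{U'}$. Thus $\Sigma$ is the Schur complement on $U'$ of the principal submatrix of $K_\alpha$ on $S$, and $z^T\Sigma z=\hat z^TK_\alpha\hat z$ is the minimum of $u^TK_\alpha u$ over all extensions $u$ of $z$ supported in $S$. The matrix $\Sigma$ is a Stieltjes matrix. Also $\Sigma\one\ge0$, since the extension of $\one$ is at most $1$.

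Using the blocks $U_i'$, write
\[
 \Sigma=\Sigma_0-N-N^T,
\]
with $\Sigma_0$ block diagonal and $N\ge0$ strictly block lower triangular. We claim that
\begin{equation}\label{eq:rows}
 \Sigma_0^{-1}N^T\one\le\one,\qquad\Sigma_0^{-1}N\one\le\tfrac1{16}\one .
\end{equation}
The first inequality follows from $\Sigma\one\ge0$ and $\Sigma_0^{-1}\ge0$. For the second, fix $i$. Let $z$ equal $1$ on the blocks before $U_i'$, equal $\Sigma_0^{-1}N\one$ on $U_i'$, and equal $0$ on the later blocks. Then $\Sigma z=0$ on $U_i'$, so $K_\alpha\hat z=0$ on $\Omega=U_i'\cup(S\setminus U')$. The function $q=q^\alpha_{U_1\cup\dots\cup U_{i-1}}$ also satisfies $K_\alpha q=0$ on $\Omega$, and $\hat z\le q$ outside $\Omega$. By the maximum principle, $z\le q\le1/16$ on $U_i'$. This proves \eqref{eq:rows}.

Put $F=\Sigma_0^{-1/2}N\Sigma_0^{-1/2}$. The matrix $FF^T$ is similar to $\Sigma_0^{-1}N\Sigma_0^{-1}N^T$, which is nonnegative and, by \eqref{eq:rows}, has row sums at most $1/16$. Hence the spectral norm of $F$ is at most $1/4$, and
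\[
 \Sigma\succeq\tfrac12\Sigma_0 .
\]

Let $f\ge0$ attain $\theta(S)$ with $\|f\|_D=1$. Put $z=f|_{U'}$, and let $f_i$ be the above extension of $z\one_{U_i'}$. Then $\supp f_i\subseteq S^{(i)}$, and
\[
 \sum_i\cE(f_i)\le z^T\Sigma_0z\le2z^T\Sigma z\le2f^TK_\alpha f=2(\theta(S)+\alpha).
\]
The function $\rho=(\sum_if_i^2)^{1/2}$ satisfies $\|\rho\|_D^2=\sum_i\|f_i\|_D^2$ and $\cE(\rho)\le\sum_i\cE(f_i)$. Furthermore, $f-\rho$ is supported in $S\setminus U'$, which lies in every $S^{(i)}$. With $\vartheta=\min_i\theta(S^{(i)})$ we get
\begin{align*}
 \sqrt\vartheta&\le\sqrt\vartheta\,\|f-\rho\|_D+\sqrt\vartheta\,\|\rho\|_D
 \le\cE(f-\rho)^{1/2}+\Big(\sum_i\cE(f_i)\Big)^{1/2}\\
 &\le(1+2\sqrt2)(\theta(S)+\alpha)^{1/2}.
\end{align*}
Finally, $(1+2\sqrt2)^2<15$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $U_1,\dots,U_a$ be $t$-separated, let $1\le a\le b\le n$, and assume $\Lambda_b\le t$. Then there is a $2^{16}t$-separated sequence of length $b$ that consists of some of the $U_i$, followed by at most $2(b-a)$ new sets with $\theta\le2^{16}t$.
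\end{lemma}

\begin{proof}
Take $b$ disjoint sets with $\theta\le t$. By Lemma \ref{lem:avoid}, each of them can be given a label $i$ and replaced by a subset with $\theta\le30t$ that avoids all $U_j$, $j\ne i$. Let $n_i$ sets have label $i$. Since $\sum_i(n_i-1)=b-a$, there are integers $0\le e_i\le(n_i-1)_+$ with sum $b-a$.

For each $i$ with $e_i>0$, delete $U_i$ and select $e_i+1$ sets with label $i$. At most $2(b-a)$ sets are selected. Together with the surviving $U_j$ they form $b$ disjoint sets. Shrink each selected set $S$ by Lemma \ref{lem:shrink} with $\alpha=2^{16}t\ge34^2\cdot30t$, and append the results in any order. The new sequence is $\alpha$-separated, since all members other than the one obtained from $S$ lie in $V\setminus S$.
\end{proof}

\begin{proposition}\label{prop:merge}
There are $k$ disjoint nonempty sets whose Dirichlet eigenvalues $\theta_1\ge\dots\ge\theta_k$ satisfy
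\begin{equation}\label{eq:merge}
 \theta_{2l+1}\le2^{32}\Lambda_{k-l},\qquad1\le2l+1\le k .
\end{equation}
\end{proposition}

\begin{proof}
For $s\ge0$ put $t_s=2^{16s}\Lambda_2$ and $k_s=\max\{j\le k:\Lambda_j\le t_s\}$, and put $k_{-1}=1$. Start with the sequence whose only member is $V$. In step $s=0,1,\dots$, Lemma \ref{lem:exchange} turns a $t_s$-separated sequence of length $k_{s-1}$ into a $t_{s+1}$-separated one of length $k_s$. The step creates at most $2(k_s-k_{s-1})$ sets, all with $\theta\le t_{s+1}$. Stop when $k_s=k$.

Let $j=k-l$, so that $j\ge2$, and let $s\ge0$ be the least index with $\Lambda_j\le t_s$. Then $t_{s+1}\le2^{32}\Lambda_j$. A final member with $\theta>t_{s+1}$ was created after step $s$, and there are at most $2(k-k_s)\le2l$ such members.
\end{proof}

\subsection{The Resolvent Graph and Its Clusters}\label{sec:clusters}

To estimate $\Lambda_j$ we pass to a graph in which Dirichlet eigenvalues of size $t$ correspond to conductances of constant size. Smoothing indicators by a Markov operator is a familiar device, see e.g.\ \cite{ledoux}. For $t>0$ put
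\[
 P_t=tK_t^{-1}D,\qquad W=DP_t .
\]
The matrix $W$ is symmetric, its elements are positive since $\cG$ is connected, and $P_t\one=\one$. In Sections \ref{sec:clusters}--\ref{sec:window} the symbols $w$, $h$ and $\nu_i$ refer to this $W$, and we write $\cE_t$ for $\cE_W$. The pencil $(D-W,D)$ has the same eigenvectors as $(D-B,D)$, with eigenvalues $\mu_j/(\mu_j+t)$. Expansion in the eigenvectors gives
\begin{gather}
 \cE_t(f)\le\min\{\|f\|_D^2,\ \cE(f)/t\},\label{eq:Et}\\
 \cE(P_tf)+t\|f-P_tf\|_D^2=t\,\cE_t(f).\label{eq:resolvent}
\end{gather}

\begin{lemma}\label{lem:transfer}
Let $v_1,\dots,v_j\ge0$ with $\sum_iv_i\le1$. Assume that $v_i=1$ on a nonempty set $T_i$ and $\cE_t(v_i)\le\delta\Vol(T_i)$, where $\delta\le1/16$. Then $\Lambda_j\le16\delta t$. In particular, if there are $j$ disjoint sets with $h\le1/16$, then $\Lambda_j\le t$.
\end{lemma}

\begin{proof}
The functions $f_i=(2P_tv_i-1)_+$ have disjoint supports, because $P_tv_i\ge0$ and $\sum_iP_tv_i\le1$. By \eqref{eq:resolvent}, $\cE(f_i)\le4\delta t\Vol(T_i)$ and
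\[
 \|(f_i-1)\one_{T_i}\|_D\le2\|P_tv_i-v_i\|_D\le\tfrac12\Vol(T_i)^{1/2}.
\]
Hence $\|f_i\|_D^2\ge\Vol(T_i)/4$. For the last statement take $v_i=\one_{T_i}$.
\end{proof}

We now fix the constants
\begin{equation}\label{eq:constants}
 \eta=\frac1{16\cdot3^6}=\frac1{11664},\qquad\eps=\eta^5 .
\end{equation}
A nonempty set $S$ is a \emph{cluster} if $h(S)\le1/16$ and
\[
 w(T,S\setminus T)\ge\eta\min\{\Vol(T),\Vol(S\setminus T)\}\qquad\text{for all }T\subseteq S .
\]
The following lemma is essentially known. The argument goes back to \cite{ogt}; part (a) is the stability inequality in \cite[Section 3]{li}, credited there to \cite{lau}, and part (b) is close to \cite[Claim 3.5]{szz}.

\begin{lemma}\label{lem:minimal}
Let $S$ be minimal under inclusion among the sets with $h\le\delta$.
\begin{enumerate}
\item[(a)] Every $T\subseteq S$ satisfies $w(T,V\setminus T)\le2w(T,S\setminus T)+\delta\Vol(T)$.
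\item[(b)] If $\eta\le\delta\le1/16$, then $S$ is a cluster or contains two disjoint sets with $h\le3\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T\ne\emptyset$. By minimality, the weight leaving $S\setminus T$ is at least $\delta\Vol(S\setminus T)$. This weight equals $w(S,V\setminus S)+w(T,S\setminus T)-w(T,V\setminus S)$. Hence $w(T,V\setminus S)\le w(T,S\setminus T)+\delta\Vol(T)$, which is (a). If $T$ violates the inequality that defines a cluster, then (a) shows that both $T$ and $S\setminus T$ have $h\le2\eta+\delta\le3\delta$.
\end{proof}

A \emph{cluster decomposition} is a possibly empty family $S_1,\dots,S_r$ of disjoint clusters whose \emph{remainder} $R=V\setminus\bigcup_iS_i$ contains no cluster. Every family of disjoint clusters extends to one. Applying Lemma \ref{lem:minimal}(b) with $\delta=\eta,3\eta,\dots,3^5\eta$, we see that
\begin{equation}\label{eq:split}
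 \text{every subset of $R$ with $h\le\eta$ contains $64$ disjoint sets with $h\le1/16$.}
\end{equation}
Let $\Pi$ be the $D$-orthogonal projection onto the span of $\one_{S_1},\dots,\one_{S_r}$.

\begin{lemma}\label{lem:poincare}
Every function $f$ satisfies
\begin{equation}\label{eq:flatten}
 \cE_t(\Pi f+f\one_R)\le6\eta^{-2}\cE_t(f).
\end{equation}
If $\nu_{p+1}(R)\ge\nu$, where $p\ge0$ and $0<\nu\le1$, then there is a subspace $\cY$ of codimension at most $p$ such that
\begin{equation}\label{eq:poincare}
 \nu\|f\|_D^2\le3\|\Pi f\|_D^2+14\eta^{-2}\cE_t(f),\qquad f\in\cY .
\end{equation}
\end{lemma}

\begin{proof}
Write $f=\Pi f+f\one_R+g$, a $D$-orthogonal sum. Let $\beta$ be a median of $f$ on $S_i$ with respect to volume. Apply Lemma \ref{lem:sweep} to $(f-\beta)_\pm\one_{S_i}$, and use the definition of a cluster. This gives
\[
 \|g\one_{S_i}\|_D^2\le\|(f-\beta)\one_{S_i}\|_D^2\le2\eta^{-2}\cE_t^{S_i}(f).
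\]
Therefore $\|g\|_D^2\le2\eta^{-2}\cE_t(f)$. By \eqref{eq:Et}, $\cE_t(f-g)\le2\cE_t(f)+2\|g\|_D^2$, which proves \eqref{eq:flatten}.

Let $\cY$ consist of those $f$ for which $f\one_R$ is $D$-orthogonal to the first $\min(p,|R|)$ eigenvectors on $R$. For such $f$, \eqref{eq:flatten} and \eqref{eq:Et} give
\[
 \nu\|f\one_R\|_D^2\le\cE_t(f\one_R)\le12\eta^{-2}\cE_t(f)+2\|\Pi f\|_D^2 .
\]
Adding the other two orthogonal terms gives \eqref{eq:poincare}.
\end{proof}

\subsection{Adding a Few Parts}\label{sec:add}

The cost of passing from $j-q$ sets to $j$ sets depends on $q$ and not on $j$. The dimension count at the end of the proof is similar to the one in \cite[Lemma 6.3]{li}.

\begin{proposition}\label{prop:add}
For integers $1\le j\le n$ and $q\ge1$,
\[
 \Lambda_j\le C\Lambda_{j-q}+C\mu_j\log(1+q).
\]
\end{proposition}

\begin{proof}
We may assume that $t=\Lambda_j/2$ is positive and that $\Lambda_{j-q}\le\eta^2t/2$. By Lemma \ref{lem:transfer}, there do not exist $j$ disjoint sets with $h\le1/16$. By \eqref{eq:Et} and Lemma \ref{lem:sweep}, there are $(j-q)_+$ disjoint sets with $h\le\eta$. Fewer than $q$ of these can contain two disjoint sets with $h\le3\eta$, and each of the others contains a cluster, by Lemma \ref{lem:minimal}(b). Hence there is a cluster decomposition with $j-2q<r<j$. Put $b=j-r$, so that $1\le b<2q$.

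The remainder $R$ does not contain $b$ disjoint sets with $h\le1/16$. By \eqref{eq:split}, it does not contain $a=\lceil b/64\rceil$ disjoint sets with $h\le\eta$. It follows that
\[
 \nu_b(R)\ge\nu:=c/\log(1+b),
\]
where we take $c\le\log2$. For $a=1$ this is Lemma \ref{lem:sweep}. For $a\ge2$ we have $b\ge2a+2$, and it is Lemma \ref{lem:lot}.

Apply Lemma \ref{lem:poincare} with $p=b-1$. The conditions $f\in\cY$ and $\Pi f=0$ amount to at most $b-1+r=j-1$ linear equations, so some nonzero $f\in\cX_j$ satisfies them. Now \eqref{eq:poincare} and \eqref{eq:Et} give $\nu\le14\eta^{-2}\mu_j/t$. Thus $\Lambda_j=2t\le C\mu_j\log(1+q)$.
\end{proof}

\subsection{An Interval with Few Eigenvalues}\label{sec:window}

Fix $t>0$ and a cluster decomposition $S_1,\dots,S_r$ with remainder $R$. Put
\[
 a=\#\{j:\mu_j\le\eps t\},\qquad m=\#\{j:\eps t<\mu_j<t\},\qquad p=m(m+1)/2 .
\]
Let $\cW$ be the span of the $m$ eigenvectors with $\eps t<\mu_j<t$. We first show that every subset of $R$ with small conductance carries more than half of some function in $\cW$.

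\begin{lemma}\label{lem:detect}
If $S\subseteq R$ and $h(S)\le\eta/2$, then $\|g\one_S\|_D^2>\frac12\|g\|_D^2$ for some $g\in\cW$.
\end{lemma}

\begin{proof}
We may take $S$ minimal under inclusion among the sets with $h\le\eta/2$. Suppose that the conclusion fails. Let $S'$ have the least volume among the subsets of $S$ with $h\le\eta$. By \eqref{eq:split} there is a set $T\subseteq S'$ with $h(T)\le1/16$ and $v:=\Vol(T)\le\Vol(S')/64$.

Decompose $\one_T=f+g+g'$, with $f\in\cX_a$, $g\in\cW$, and $g'$ belonging to the eigenvalues $\mu_j\ge t$. Then $\frac12\|g'\|_D^2\le\cE_t(\one_T)\le v/16$. Moreover,
\[
 \|g\|_D^2=\langle g,\one_T\rangle_D\le\|g\one_S\|_D\sqrt v\le\|g\|_D\sqrt{v/2},
\]
so $\|g\|_D^2\le v/2$. Consequently
\[
 v/4\le\langle f,\one_T\rangle_D=\|f\|_D^2\le v,\qquad\cE_t(f)\le\eps v .
\]
Put $u=(f-\frac18)_+\one_S$. Then $\langle u,\one_T\rangle_D\ge v/8$, and hence $\|u\|_D^2\ge v/64$. Also $\cE_t^S(u)\le\eps v$ and
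\[
 \Vol(\supp u)<64\|f\|_D^2\le\Vol(S').
\]
Lemma \ref{lem:sweep} gives a nonempty $Y\subseteq\supp u$ with $w(Y,S\setminus Y)\le\sqrt{128\eps}\,\Vol(Y)\le\frac\eta4\Vol(Y)$. By Lemma \ref{lem:minimal}(a), $h(Y)\le\eta$. This contradicts the choice of $S'$.
\end{proof}

On the other hand, a sufficiently large space of functions contains one whose sign bisects all members of $\cW$ at once. This is the ham sandwich argument of Stone and Tukey \cite{st}.

\begin{lemma}\label{lem:sandwich}
$\nu_{p+1}(R)\ge\eta^2/8$.
\end{lemma}

\begin{proof}
Otherwise there is a space of dimension $p+1$, consisting of functions supported in $R$, on which $\cE_t(f)\le\frac{\eta^2}8\|f\|_D^2$. Let $g_1,\dots,g_m$ be a basis of $\cW$. For each positive integer $s$, the map
\[
 f\longmapsto\Big(\sum_xd_x\tanh(sf(x))\,g_i(x)g_j(x)\Big)_{i\le j}\in\RR^p
\]
is odd and continuous on the unit sphere of that space. By the Borsuk--Ulam theorem it has a zero $f_s$; for $p=0$ this is trivial. Along a subsequence, $f_s\to f\ne0$ and $\tanh(sf_s)\to\sigma$. Here $|\sigma|\le1$, $\sigma$ is the sign of $f$ wherever $f\ne0$, and $\sum_xd_x\sigma(x)g(x)^2=0$ for all $g\in\cW$.

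We have $\cE_t(f_+)+\cE_t(f_-)\le\cE_t(f)$. After changing the signs of $f$ and $\sigma$ if necessary, we may therefore assume that $f_+\ne0$ and $\cE_t(f_+)\le\frac{\eta^2}8\|f_+\|_D^2$. Lemma \ref{lem:sweep} gives a set $S\subseteq\{f>0\}\subseteq R$ with $h(S)\le\eta/2$. Since $\one_S\le(1+\sigma)/2$, every $g\in\cW$ satisfies $\|g\one_S\|_D^2\le\frac12\|g\|_D^2$. This contradicts Lemma \ref{lem:detect}.
\end{proof}

Thus the clusters describe the low end of the spectrum, apart from $p$ dimensions. We exploit this by eliminating the remainder, a step known as Kron reduction \cite{db}.

\begin{proposition}\label{prop:window}
For $1\le j\le a$ we have $\Lambda_{3j-2a-5p}\le\mu_j/\eps$.
\end{proposition}

\begin{proof}
Take $\cY$ from Lemma \ref{lem:poincare} with $\nu=\eta^2/8$. On $\cX_a$ we have $\cE_t(f)\le\eps\|f\|_D^2$, and $14\eta^{-2}\eps\le\eta^2/16$. So \eqref{eq:poincare} gives
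\begin{equation}\label{eq:injective}
 \|f\|_D^2\le48\eta^{-2}\|\Pi f\|_D^2,\qquad f\in\cY\cap\cX_a .
\end{equation}
In particular $r\ge a-p$. If $r=0$, the index in the proposition is nonpositive and there is nothing to prove. Let $r\ge1$. By \eqref{eq:diag}, $\cE_t(f)\le\frac18\|f\|_D^2$ on the range of $\Pi$. Hence $\mu_r/(\mu_r+t)\le1/8$, so $\mu_r<t$, and
\begin{equation}\label{eq:r}
 r\le a+m\le a+p .
\end{equation}

Let $v_i$ equal $1$ on $S_i$ and $0$ on the other clusters, and satisfy $(D-W)v_i=0$ on $R$. The block of $D-W$ on $R$ is a Stieltjes matrix, so $v_i$ is uniquely determined, $v_i\ge0$, and $\sum_iv_i=1$. Define the positive semidefinite matrix $H\in\RR^{r\times r}$ by $H_{il}=v_i^T(D-W)v_l$. For $i\ne l$ we have $H_{il}=-\one_{S_i}^TWv_l\le0$. The number $y^THy$ is the minimum of $\cE_t$ over the functions that equal $y_i$ on $S_i$ for every $i$.

Let $f\in\cY\cap\cX_j$, and let $y_i$ be the value of $\Pi f$ on $S_i$. By \eqref{eq:flatten}, \eqref{eq:Et} and \eqref{eq:injective},
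\begin{equation}\label{eq:kron}
 y^THy\le288\,\eta^{-4}\frac{\mu_j}t\|\Pi f\|_D^2\le\tau\sum_i\Vol(S_i)y_i^2,
 \qquad\tau:=\frac{\mu_j}{32\eps t}\le\frac1{32}.
\end{equation}
The map $f\mapsto y$ is injective by \eqref{eq:injective}. Hence these $y$ form a subspace of $\RR^r$ of codimension at most $e=r-j+p$.

Put $J=\{i:H_{ii}>2\tau\Vol(S_i)\}$, and scale the principal submatrix of $H$ on $J$ symmetrically to unit diagonal. By \eqref{eq:diag}, the eigenvalues of the scaled matrix are at most $2$. By \eqref{eq:kron}, at most $e$ of them exceed $1/2$. Taking the trace gives $|J|\le\frac12|J|+\frac32e$, that is, $|J|\le3e$. By \eqref{eq:r}, the number of indices outside $J$ is at least
\[
 r-3e=3j-2r-3p\ge3j-2a-5p .
\]
Apply Lemma \ref{lem:transfer} to the corresponding $v_i$, with $\delta=2\tau$. The resulting bound is $32\tau t=\mu_j/\eps$.
\end{proof}

\subsection{The Cheeger Inequality}\label{sec:cheeger}

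\begin{proposition}\label{prop:Lambda}
For $0\le l<k$,
\[
 \Lambda_{k-4l}\le C\log(2+m_k)\,\mu_{k-l}.
\]
The logarithm can be omitted if $l\ge l_0:=3(m_k+1)^2$.
\end{proposition}

\begin{proof}
We use the notation of Section \ref{sec:window}. If $m_k=m_k^-$, choose $t=\mu_k$; then $a=k-1-m_k$. Otherwise choose $t=\mu_k/\eps$; then $k\le a\le k+m_k$. In both cases $m\le m_k$ and $|a-k|\le m_k+1$.

Let $l_0\le l<k$ and $j=k-l$. Then $1\le j\le a$, and
\[
 3j-2a-5p\ge k-3l-(m_k+1)\big(2+\tfrac52m_k\big)\ge k-4l .
\]
Proposition \ref{prop:window} gives $\Lambda_{k-4l}\le\mu_{k-l}/\eps$.

Now let $l<l_0$. Proposition \ref{prop:add} with $q=4l_0$ gives
\[
 \Lambda_{k-4l}\le\Lambda_{k-l}\le C\Lambda_{k-4l_0}+C\mu_{k-l}\log(1+4l_0).
\]
If $k\le4l_0$, then $\Lambda_{k-4l_0}=0$. Otherwise the first case shows that $\Lambda_{k-4l_0}\le\mu_{k-l_0}/\eps\le\mu_{k-l}/\eps$.
\end{proof}

\begin{theorem}\label{thm:main}
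Let $\cG$ be a connected weighted graph, and let $2\le k\le n$. There is a matrix $\Phi\in\cOIplus(n,k)$, whose parts induce connected subgraphs, with the following properties.
\begin{enumerate}
\item[(a)] The eigenvalues $\gamma_1\ge\dots\ge\gamma_k$ of $I-\Phi^TA\Phi$ satisfy
\[
 \mu_{k+1-i}\le\gamma_i\le C\log(2+m_k)\,\mu_{k+1-\lceil i/8\rceil},\qquad i=1,\dots,k .
\]
The logarithm can be omitted for $i>24(m_k+1)^2$.
\item[(b)] For every unitarily invariant norm $\|\cdot\|_\star$,
\[
 \|M_k\|_\star\le\|I-\Phi^TA\Phi\|_\star\le C\log(2+m_k)\,\|M_k\|_\star .
\]
In particular, $L_k\le\PhiCut_\cG\le C\log(2+m_k)L_k$.
\item[(c)] For every unitarily invariant norm and every $\Phi'\in\cOIplus(n,k)$,
\[
 \|\Gamma(\Phi)\|_\star\le2^{34}\|\diag(\Lambda_1,\dots,\Lambda_k)\|_\star\le2^{34}\|\Gamma(\Phi')\|_\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:Phi} to the sets of Proposition \ref{prop:merge}. Then $\gamma_i\le2\theta_i$ for all $i$. With $l=\lceil i/8\rceil-1$ we obtain
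\[
 \gamma_i\le2\theta_{8l+1}\le2^{33}\Lambda_{k-4l},
\]
and Proposition \ref{prop:Lambda} gives the upper bounds in (a). The lower bound is Cauchy's interlacing theorem, and it holds for every matrix with $k$ orthonormal columns.

A unitarily invariant norm is a monotone symmetric norm of the singular values. On the right in (a), each index occurs at most eight times, so (b) follows from the triangle inequality.

In the same way, $\gamma_i\le2^{33}\Lambda_{k+1-\lceil i/2\rceil}$ gives the first inequality in (c). The diagonal elements of $\Gamma(\Phi')$ are Rayleigh quotients of functions with disjoint supports, so the $j$'th smallest of them is at least $\Lambda_j$. The second inequality now follows from $\|\diag(\Gamma(\Phi'))\|_\star\le\|\Gamma(\Phi')\|_\star$.
\end{proof}

In words:
\begin{quote}\emph{The best value of the cut function is comparable to $L_k$, unless many eigenvalues on both sides of $\mu_k$ are of the same order as $\mu_k$. Even then, only the logarithm of their number is lost.}
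\end{quote}

\begin{corollary}\label{cor:conductance}
There are $k$ disjointly supported functions with Rayleigh quotients at most $C\mu_k\log(2+m_k)$. There are also $k$ disjoint sets whose conductances in $\cG$ are at most $C\sqrt{\mu_k\log(2+m_k)}$.
\end{corollary}

\begin{proof}
Use Proposition \ref{prop:Lambda} with $l=0$, and then Lemma \ref{lem:sweep} with $W=B$ and $S=V$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Hypercube}
The logarithm in \eqref{eq:main} cannot be reduced, for any $k$ and any bound on the local multiplicity. A noisy hypercube plays the same role for conductance in \cite[Section 4.4]{lot}.

\begin{proposition}
For all integers $k\ge2$ and $0\le m\le k-2$ there is a connected graph with $m_k\le m$ and $\PhiCut_\cG\ge\frac12\log(2+m)L_k$.
\end{proposition}

\begin{proof}
Put $s=m+1$. Begin with the disjoint union of the cube $\{0,1\}^s$ and $k-s-1$ single edges. Its first $k-s$ eigenvalues are $0$ and the next $s$ are $2/s$. Thus $L_k=2/\sqrt s$ and $m_k^-=m$.

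For the uniform measure on the cube, the logarithmic Sobolev inequality \cite{gross} reads
\[
 \mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le\frac12\sum_{i=1}^s\mathbb E\,(f(x)-f(x^i))^2,
\]
where $x^i$ is $x$ with coordinate $i$ flipped. If $\supp f\subseteq S$, then Jensen's inequality bounds the left side from below by $\log(2^s/|S|)\,\mathbb Ef^2$. Hence $\theta(S)\ge s^{-1}\log(2^s/|S|)$ for subsets of the cube.

Consider any $\Phi\in\cOIplus(n,k)$. Replace each of its parts by a subset $S_i$ of a single component with the same value of $\theta$. Then $(\PhiCut)^2\ge\sum_i\theta(S_i)^2$. If at least $s+1$ of these sets lie in the cube, convexity gives
\[
 \sum_i\theta(S_i)^2\ge\kappa^2,\qquad\kappa=\frac{\sqrt{s+1}}s\log(s+1).
\]
Otherwise two of the sets lie in the same single edge. They are singletons with $\theta=1$, and the same bound holds because $\kappa\le1$. Therefore $\PhiCut_\cG\ge\kappa>\frac12\log(s+1)L_k$.

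Finally, connect the components by edges of small weight. The eigenvalues and $\PhiCut_\cG$ depend continuously on $A$, so the strict inequality and the value of $m_k^-$ persist.
\end{proof}

\paragraph{Path}
Some stretching of the index is necessary in Theorem \ref{thm:main}(a). Take a path on $n$ nodes and $k=2$, so that $m_k=0$. A bound $\gamma_i\le C\mu_{k+1-i}$ would force $\gamma_2=0$, and $D^{1/2}\one$ would lie in the range of $\Phi$. The diagonal elements of $\Gamma(\Phi)$ would then be the conductances of the parts, which are at least $1/(2n)$. But $\mu_2=O(n^{-2})$.

\paragraph{Weakly Joined Edges}
The index in \eqref{eq:merge} is best possible. Join $l$ single edges into a connected graph by edges of small weight, and let $k=n=2l$. Every part is a singleton, so $\theta_{2l}=1$, while $\Lambda_{k-l}$ is arbitrarily small. Thus $\theta_{2l+1}$ cannot be replaced by $\theta_{2l}$.

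\section{Conclusions}\label{sec:conclusions}

The quantity $L_k$ was proposed in \cite{elden} to measure how far a graph is from having $k$ components. Theorem \ref{thm:main} justifies this for every connected graph: $L_k$ determines the optimal cut value up to a factor $O(\log(2+m_k))$, whether or not the eigenvectors can be rotated close to indicator form. The choice of the Frobenius norm is immaterial up to constants, since one partitioning serves all unitarily invariant norms.

The theorem is an existence result. We do not claim that the algorithm of \cite{elden} finds this partitioning; for its output, the bound we have is Proposition \ref{prop:residual}. We have not tried to optimize the constants, and both $C$ and $1/\eps$ are very large. A fast construction, and the narrowest interval that can be used in the definition of $m_k$, are left for future work.

\begin{thebibliography}{99}

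\bibitem{bp} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{db} F. D\"orfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits Syst. I}, 60:150--163, 2013.

\bibitem{elden} L. Eld\'en. Multiway spectral graph partitioning: cut functions, Cheeger inequalities, and a simple algorithm. arXiv:2302.03615, 2023.

\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{hkmp} M. Hofmann, J. B. Kennedy, D. Mugnolo, and M. Pl\"umer. Spectral minimal partitions of combinatorial graphs. arXiv:2608.19962, 2026.

\bibitem{lau} L. C. Lau. \emph{Algorithmic Spectral Graph Theory}. Book manuscript, 2026. Theorem 7.17 and Lemma 7.18, as described in \cite{li}.

\bibitem{ledoux} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.}, 121:951--959, 1994.

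\bibitem{lot} J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6), Article 37, 2014. arXiv:1111.1055.

\bibitem{li} Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

\bibitem{lrtv} A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In \emph{Proc. STOC}, pages 1131--1140, 2012.

\bibitem{miclo} L. Miclo. On eigenfunctions of Markov processes on trees. \emph{Probab. Theory Related Fields}, 142:561--594, 2008.

\bibitem{owo} B. Osting, C. D. White, and \'E. Oudet. Minimal Dirichlet energy partitions for graphs. arXiv:1308.4915, 2013.

\bibitem{ogt} S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In \emph{Proc. SODA}, 2014. arXiv:1309.3223.

\bibitem{st} A. H. Stone and J. W. Tukey. Generalized ``sandwich'' theorems. \emph{Duke Math. J.}, 9:356--359, 1942.

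\bibitem{szz} H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

\end{thebibliography}

\appendix

\section{Boundary Conditions and Loops}\label{app:lot}

\paragraph{Proof of Lemma \ref{lem:lot}}
Theorem 1.2 of \cite{lot} states the following. If $b\ge2$ and a weighted graph with positive degrees has at least $2b$ nodes, then it has $b$ disjoint nonempty sets of conductance at most $C(\mu'_{2b}\log b)^{1/2}$. Here $\mu'_{2b}$ is the $2b$'th smallest eigenvalue of its normalized Laplacian.

Construct a graph $\cG'$ without loops as follows. Keep $R$ and the edges between distinct nodes of $R$. Replace the loop at each $x\in R$ by an edge of weight $w_{xx}/2$ to a new node $x'$. If $R\ne V$, add a node $*$, joined to each $x\in R$ with weight $w(\{x\},V\setminus R)$. A function supported in $R$ extends to $\cG'$ by $f(x')=f(x)$ and $f(*)=0$. The degrees of $x$ and $x'$ add up to $d_x$, so the extension preserves both energy and norm. Hence $\mu'_{2a+2}\le\nu_{2a+2}(R)$.

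The quoted theorem gives $a+1$ disjoint sets in $\cG'$ with conductance at most $\phi=C(\nu_{2a+2}(R)\log(a+1))^{1/2}$. At least $a$ of them avoid $*$. Let $Y$ be one of these, with volume $v$ and boundary weight $\beta\le\phi v$ in $\cG'$, and put $T=Y\cap R$. Then $w(T,V\setminus T)\le\beta$. Also $v\le\Vol(T)+\beta$, because a node $x'\in Y$ with $x\notin Y$ contributes its whole degree to $\beta$. If $\phi\le1/2$, it follows that $T$ is nonempty and $h(T)\le2\phi$. If $\phi>1/2$, any $a$ singletons in $R$ have $h\le1<2\phi$. \qed

\end{document}
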